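# Recursive Prediction for Multi-Layer Networks under Saturated Output Observations: Global Convergence and the Optimal Regret Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**— This paper studies adaptive prediction for a multi-layer network of saturation units with fixed architecture, bounded weights and $d$ inputs. The output is corrupted by Gaussian noise and measured by a saturating sensor with bounded thresholds. The inputs may be unbounded and generated by feedback from past outputs and predictions. They need bounded average energy, but no excitation. For every $\varepsilon>0$, a randomized recursive algorithm with polylogarithmic memory has accumulated regret $O(n^{d/(d+3)+\varepsilon})$. If the sensor has a linear zone, a deterministic algorithm with $O(\log n)$ bits has regret $O(\sqrt n\log n)$ in every dimension. Matching worst-case lower bounds hold for all algorithms with $n^{o(1)}$ bits, provided the first hidden layer has at least $d^2+6$ units and the thresholds are constant and within the range of the output bias. The optimal exponent is then $d/(d+3)$ for a binary sensor and $\min\{d/(d+3),1/2\}$ for a sensor with a linear zone. The results concern memory, and running time is not restricted.

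## I. INTRODUCTION

An adaptive algorithm compresses a growing record of data into a small state, and it must do so even when the data are produced by feedback. This paper asks how well this can be done when the system is a multi-layer network and the sensor saturates. The model is

$$y_{k+1}=f_\theta(\phi_k)+e_{k+1},\qquad s_{k+1}=S_k(y_{k+1}),\qquad k\ge0, \tag{1}$$

where $\phi_k\in\mathbb R^d$ is the input, $f_\theta$ is a network with unknown weights $\theta$, $e_{k+1}$ is noise, and $s_{k+1}$ is the observation given by

$$S_k(x)=\begin{cases}L_k,&x<l_k,\\ x,&l_k\le x\le u_k,\\ U_k,&x>u_k.\end{cases} \tag{2}$$

For linear regression, least squares is recursive and obeys logarithmic laws under feedback ([2], [3]). Recursive algorithms with comparable guarantees exist for binary and saturated observations of a linear model with bounded regressors ([4], [5]). Zhang and Guo [1] removed the boundedness condition and proved that the average regret vanishes without excitation. They left open the global convergence of adaptive algorithms for multi-layer networks. The nonlinear extension [6] requires a secant-type inequality for the loss, which general networks do not satisfy.

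If all data may be stored, exponential weighting over a parameter grid gives logarithmic regret for bounded inputs and a fixed sensor (see [7]). Online learning of piecewise affine systems has been studied with smoothed inputs and batch optimization [8], and that of ReLU networks without noise [9]. Neither work limits memory. Lower bounds under memory limits are known for other problems ([10]–[13]). For pairwise uncorrelated alternatives, the sharp bound of [11] needs signals much weaker than those arising here. The bounds of [12] and [13] determine the sample size only up to a constant factor in the exponent.

We answer the prediction part of the question in [1] for networks of saturation units with Gaussian noise. Define

$$\gamma_d=\begin{cases}d/(d+3)&\text{for a binary sensor},\\ \min\{d/(d+3),\,1/2\}&\text{for a sensor with a linear zone}.\end{cases} \tag{3}$$

Under the assumptions of Section II, the contributions are as follows.

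1. At any depth, and for feedback inputs of bounded average energy, regret $O(n^{\gamma_d+\varepsilon})$ is attainable with polylogarithmic memory.
2. For a sufficiently wide first layer and a fixed sensor as in Theorem 3, no algorithm with $n^{o(1)}$ bits has a smaller worst-case exponent. Under binary observations, recursion therefore suffers a curse of dimensionality that batch estimation does not.
3. A linear zone of any positive width removes this curse.

The proofs rest on two tools developed here: an online version of Matoušek's partition theorem [15], and a memory–sample inequality that needs only a uniform bound and a covariance bound on likelihood ratios.

Section II gives the assumptions. Section III presents the algorithm and the theorems, which are proved in Section IV. Section V treats an example from adaptive control, and Section VI concludes.

## II. NOTATIONS AND ASSUMPTIONS

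**Notations.** The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$ may change from line to line. They depend only on the architecture, on $W$ and $M$ below, and on $\varepsilon$ where it appears. For a horizon $n\ge2$, put

$$\Lambda=\lfloor\log_2n\rfloor+1,\qquad r_n=n+\sum_{k<n}\|\phi_k\|^2 .$$

A *recursive algorithm with $B$ bits* has a state $z_k\in\{0,1\}^B$ and takes the form

$$\hat y_{k+1}=\Pi_k(z_k,\phi_k,\xi_k),\qquad z_{k+1}=\Psi_k(z_k,\phi_k,S_k,s_{k+1},\xi_k). \tag{4}$$

Here $B\ge1$, the maps $\Pi_k,\Psi_k$ are arbitrary and measurable, and the $\xi_k$ are independent private coins. Gradient, Newton and Kalman-type recursions of fixed dimension, run with $O(\log n)$-bit registers, have $B=O(\log n)$. The regret at time $k$ is

$$R_k=(f_\theta(\phi_k)-\hat y_{k+1})^2 .$$

**Assumption 1:** The network is $f_\theta=A_{H+1}\circ\sigma\circ A_H\circ\cdots\circ\sigma\circ A_1$, where $H\ge1$, the $A_i$ are affine maps of known dimensions, and $\sigma(x)=\max\{-1,\min\{x,1\}\}$ acts componentwise. The vector $\theta$ of weights and biases lies in $D=[-W,W]^m$, with $W\ge2$ known.

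**Assumption 2:** The thresholds are observed and satisfy $L_k\le l_k\le u_k\le U_k$, $L_k<U_k$ and $|l_k|,|u_k|\le M$, with $M$ known. The sensor is *binary* if $l_k=u_k$ for all $k$. It *has a linear zone* if $u_k-l_k\ge1/M$ for all $k$.

**Assumption 3:** The $e_k$ are independent $N(0,1)$ variables. The noise, the coins and an external random element $\omega$ are independent. The input $\phi_k$ is an arbitrary measurable function of $\omega$, $e_1,\dots,e_k$ and $\hat y_1,\dots,\hat y_k$. The thresholds at time $k$ are functions of the same variables and of $\hat y_{k+1}$.

**Remark 1:** Assumption 3 permits any feedback from outputs and predictions, but not direct access to the coins. The noise condition is more restrictive than that of [1]. The network output is bounded, so the linear model of [1] with unbounded regressors is not a special case.

Assumption 1 gives a constant $K\ge1$ such that, for all $\theta,\theta'\in D$,

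$$|f_\theta|\le K,\qquad |f_\theta(x)-f_{\theta'}(x')|\le K\|x-x'\|_\infty+K(1+\|x\|_\infty)\|\theta-\theta'\|_\infty, \tag{5}$$

and, for all real $t$,

$$\{x:f_\theta(x)-f_{\theta'}(x)>t\}\ \text{ is a Boolean combination of at most $K$ half-spaces}. \tag{6}$$

Property (6) holds because every signal in the network is affine in $x$ once the active branch of each unit is fixed. The upper bounds use no other property of the network.

## III. MAIN RESULTS

### A. Algorithm

Fix the horizon $n$. Let $X=\{x\in n^{-2}\mathbb Z^d:\|x\|_\infty\le n\}$. If $\|\phi_k\|_\infty>n$, the algorithm predicts $0$ and skips the sample. Otherwise it rounds $\phi_k$ to a nearest point $x_k\in X$. Let $\Theta\subset D$ be a grid of mesh at most $n^{-3}$ with $O(n^{3m})$ points. By (5), the point $\theta^*\in\Theta$ nearest to $\theta$ satisfies

$$|f_{\theta^*}(x_k)-f_\theta(\phi_k)|\le Cn^{-2}. \tag{7}$$

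For each nontrivial bipartition of $X$ by a half-space, choose one hyperplane that induces it and avoids $X$. Each choice can be perturbed, so the resulting family $\mathcal H$ can be taken in general position. It has $n^{O(1)}$ members. A hyperplane *splits* a set or sequence of points if there are points on both of its sides.

The algorithm uses two geometric lemmas. The first provides local medians of a set of networks.

**Lemma 1:** For every nonempty $V\subset\Theta$, there is a partition of $X$ into at most $C$ cells, and an element $\vartheta_\Delta\in V$ for each cell $\Delta$, such that both sets

$$V^+_\Delta=\{\vartheta\in V:f_\vartheta\le f_{\vartheta_\Delta}\text{ on }\Delta\},\qquad V^-_\Delta=\{\vartheta\in V:f_\vartheta\ge f_{\vartheta_\Delta}\text{ on }\Delta\}$$

have at least $|V|/8$ elements.

The second partitions points that arrive in an arbitrary order.

**Lemma 2:** Let an axis-parallel cube $Q$ be divided into $\rho^d$ equal subcubes, where $2\le\rho\le n$. There is a deterministic rule that labels, on arrival, each term of any sequence $T$ of at most $n$ points of $X\cap Q$. It uses labels $1,\dots,N$, where $N\le C\rho^d\log n$, and $O(N\log n)$ bits. The classes of equally labeled terms satisfy the following.

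(a) Each class lies in one subcube.

(b) For each $h\in\mathcal H$, the classes split by $h$ contain at most $\zeta|T|$ terms in total, where $\zeta=C\rho^{-1}\log^2n$.

The outer loop is a variant of the halving method (see [14]).

**Algorithm 1:** Start with $V=\Theta$ and repeat the following *stage*.

1. Form the cells and medians of Lemma 1, and start a fresh test in each cell.
2. When $x_k\in\Delta$, predict $\hat y_{k+1}=f_{\vartheta_\Delta}(x_k)$ and pass the sample to the test of $\Delta$.
3. At the first report, say of the sign $\pm$ from the cell $\Delta$, delete $V_\Delta^\pm$ from $V$ and end the stage.

If $V$ becomes empty, predict $0$ from then on. All ties are broken by fixed rules.

Each report deletes at least an eighth of $V$, so there are $O(\log n)$ stages. The set $V$ is encoded by the list of reports, which takes $O(\log n)$ bits.

To define the tests, put $a_k=l_k-\hat y_{k+1}$, $b_k=u_k-\hat y_{k+1}$, and

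$$\alpha_k=\frac{\Phi(a_k)-I_{\{s_{k+1}=L_k\}}}{\Phi'(a_k)},\qquad \beta_k=\frac{I_{\{s_{k+1}=U_k\}}-\Phi(-b_k)}{\Phi'(b_k)} .$$

These statistics are bounded by a constant. All summands below are rounded to multiples of $1/n$. The constant $C_0$, and then $C_1$, are chosen sufficiently large.

**Test A (linear zone):** For each sign, keep the running sum of $\beta_k-\alpha_k\pm C_0\beta_k$. Report that sign when its sum over the $i$ samples received exceeds $C_1\sqrt{i\log n}$.

**Test B (any sensor):** Given $\varepsilon\in(0,1)$, let $\rho=\lceil(\log n)^{2/\varepsilon}\rceil$, and let $J$ be the largest integer with $\rho^J\le n^{1/(d+3)}$. Define procedures $\mathsf B_j$ acting on a stream of samples whose inputs lie in a cube $Q$.

- $\mathsf B_0$ keeps the running sum of $\beta_k$. It reports the sign of the sum when its modulus after $i$ samples exceeds $C_1\sqrt{i\log n}$.
- $\mathsf B_j$, for $j\ge1$, labels its stream by Lemma 2. It draws one length uniformly from $\{1,2,4,\dots,2^{\Lambda-1}\}$ and cuts the stream into consecutive blocks of that length. For each block it draws a uniform label. It runs a fresh $\mathsf B_{j-1}$, in the corresponding subcube, on the samples of the block with that label, and forwards any report.

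Test B assigns each sample to the smallest cube $[-2^i,2^i]^d$, $i\ge0$, containing $x_k$. For each such cube it runs $\lceil8\Lambda\log n\rceil$ independent copies of $\mathsf B_J$.

Each copy has only one active procedure at each depth. Hence Test B uses $O((\log n)^{2d/\varepsilon+6})$ bits, while Test A uses $O(\log n)$ bits.

### B. Global convergence results

**Theorem 1:** Under Assumptions 1–3, Algorithm 1 with Test B satisfies, with probability at least $1-n^{-2}$,

$$\sum_{k<n}R_k\le C\,n^{\frac d{d+3}+\varepsilon}\,\frac{r_n}{n}. \tag{8}$$

**Theorem 2:** Under Assumptions 1–3, if the sensor has a linear zone, then Algorithm 1 with Test A satisfies, with probability at least $1-n^{-2}$,

$$\sum_{k<n}R_k\le C\Big(\sqrt n\log n+\frac{r_n}{n^2}\Big). \tag{9}$$

Restarting with horizons $2,4,8,\dots$ and applying the Borel–Cantelli lemma gives the following.

**Corollary 1:** Let Assumptions 1–3 hold and let $\sum_{k<n}\|\phi_k\|^2=O(n)$ a.s. Then the restarted algorithm with Test B has regret $O(n^{d/(d+3)+\varepsilon})$ a.s. With a linear zone and Test A, it has regret $O(\sqrt n\log n)$ a.s.

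**Remark 2:** For small $\varepsilon$, the average regret thus tends to zero at a polynomial rate, at every depth and without excitation. The input condition is weaker than the condition $\sum_{k<n}\|\phi_k\|^\alpha=O(n)$, $\alpha>2$, of [1]. Convergence of the weights is not asserted, since they need not be identifiable. The updates involve searches over sets of size $n^{O(1)}$, and we make no claim of computational efficiency.

### C. Optimality of the exponent

In this subsection Assumptions 1–3 hold, the first hidden layer has at least $d^2+6$ units, and the sensor is time-invariant with $|l|\le W$. It is either binary or has a linear zone, and $\gamma_d$ is given by (3).

**Theorem 3:** Let the inputs be independent and uniform on the unit ball. For all sufficiently large $n$ and every recursive algorithm with $B\le n^{1/(d+3)}$ bits, there is $\theta\in D$ such that, with probability at least $1/2$,

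$$\sum_{k<n}R_k\ge \frac{c\,n^{\gamma_d}}{(B\log^2n)^{1-\gamma_d}} . \tag{10}$$

Theorems 1–3 show that $\gamma_d$ is the optimal worst-case exponent for algorithms with $n^{o(1)}$ bits. The network in Theorem 3 depends on $n$. At the cost of one input coordinate, the obstruction also occurs along the sample paths of a fixed network.

**Theorem 4:** Let $d\ge2$. There is a sequence of independent, uniformly bounded inputs with the following property. For every recursive algorithm that uses $B_n=n^{o(1)}$ bits up to time $n$, there is a fixed $\theta\in D$ such that

$$\limsup_{n\to\infty}\frac{\log\sum_{k<n}R_k}{\log n}\ge\gamma_{d-1}\quad a.s. \tag{11}$$

**Remark 3:** The two cases of (3) have a simple explanation. Every centered statistic of one binary observation measures the same signed error, and signed errors can cancel over nearby inputs. With the three outcomes "below, inside, above", the statistic $\beta_k-\alpha_k$ measures the squared error, which cannot cancel.

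## IV. PROOF OF MAIN RESULTS

We use three known results.

**Lemma 3** ([17]): Given $v$ hyperplanes in $\mathbb R^d$ and $t\ge1$, the space can be covered by $O(t^d)$ closed, full-dimensional, possibly unbounded simplices, the interior of each meeting at most $v/t$ of the hyperplanes.

**Lemma 4** ([18]): In an arrangement of $v$ hyperplanes in $\mathbb R^d$, the numbers of faces of the cells met by one further hyperplane sum to $O(v^{d-1})$.

**Lemma 5** ([19]): Let $Y$ be a sum of martingale differences bounded by $b$, whose conditional variances sum to at most $v$. Then $P(Y\ge t)\le\exp\{-t^2/(2v+2bt)\}$ for $t>0$.

### A. Proof of Lemma 1

Let $v=|V|$. By (6), each ordered pair $(\vartheta,\vartheta')\in V^2$ determines at most $2K$ members of $\mathcal H$ with the following property: the sign ($-$, $0$ or $+$) of $f_\vartheta-f_{\vartheta'}$ is constant on every subset of $X$ split by none of them.

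Apply Lemma 3 with $t=64K$ to all these hyperplanes, slightly perturbing repeated ones. Assign each point of $X$ to the first simplex containing it. A hyperplane that splits a resulting cell meets the interior of its simplex. Thus, in each cell $\Delta$, at most $v^2/32$ pairs have a nonconstant sign. Call these pairs bad.

Fix $x\in\Delta$ and order $V$ by $f_\vartheta(x)$. At least $v/2$ elements have both $v/4$ or more elements weakly below them and $v/4$ or more weakly above them. One of these has at most $v/16$ bad partners. Take it as $\vartheta_\Delta$. Then $|V_\Delta^\pm|\ge v/4-v/16\ge v/8$. ∎

### B. Proof of Lemma 2

The reweighting of hyperplanes comes from the offline constructions of [15] and [16]. Here it drives the insertion of hyperplanes into one growing arrangement. We first treat at most $q\rho^d$ points, for a given integer $q\ge1$, with classes of size at most $q$.

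*The arrangement.* Start with $d+1$ generic hyperplanes bounding a simplex around $X$, and at most $d\rho$ members of $\mathcal H$ that separate the subcubes. Each cell inside the bounding simplex is triangulated barycentrically when it is created. By general position the cells are simple polytopes, so a cell with $v$ vertices gives $d!\,v$ simplices.

There are $O(\rho^d)$ simplices initially. By Lemma 4, each of the first $\rho$ insertions creates $O(\rho^{d-1})$ more. Hence at most $C_*\rho^d$ simplices are ever created, as long as there have been at most $\rho$ insertions.

*The weights.* Each $h\in\mathcal H$ has a nondecreasing weight, initially $1/|\mathcal H|$. Whenever the total weight reaches an integer $i$, including at the start, we insert a hyperplane $h_i$, chosen as follows.

Write the weight vector as $\nu_1+\dots+\nu_i+\nu'$. Here the probability vectors $\nu_j$ are the successive units of added weight, and $\nu'\ge0$ has mass less than one. Let $\mathcal C$ be the family of intersections of $X$ with closed simplices. Each is an intersection of $d+1$ half-space traces, so $\log|\mathcal C|\le C\log n$. For $A\in\mathcal C$, let $\nu_j(A)$ be the $\nu_j$-mass of the hyperplanes splitting $A$. Put

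$$\Upsilon_i=\sum_{A\in\mathcal C\text{ not split by }h_1,\dots,h_i}e^{\nu_1(A)+\dots+\nu_i(A)} .$$

If $h_i$ were drawn from $\nu_i$, the inequality $(1-x)e^x\le1$ would give $E\Upsilon_i\le\Upsilon_{i-1}$. We therefore choose $h_i$ with $\Upsilon_i\le\Upsilon_{i-1}\le|\mathcal C|$, and insert it unless it is already present.

No inserted hyperplane splits the trace on $X$ of a current simplex. Consequently, the hyperplanes that split such a trace have total weight at most $\Lambda'=1+\log|\mathcal C|$.

*The labels.* Each class is attached to a simplex. An arriving point joins the first class that has fewer than $q$ terms and whose simplex contains it. If there is none, we open a class attached to a current simplex containing the point. We then multiply by $1+\eta$ the weights of all hyperplanes splitting the trace of this simplex, and make the insertions that are due. Here

$$N_*=(C_*+1)\rho^d,\qquad \eta=\frac{\rho-1}{\Lambda'N_*}\le1 .$$

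A simplex is used again only after its previous class is full, and at most $\rho^d$ classes are full. Suppose that at most $\rho$ insertions precede an opening. Then there are at most $N_*$ classes after it. The total weight is at most $1+\eta\Lambda'N_*=\rho$, so there are still at most $\rho$ insertions. By induction, these bounds always hold.

If $h$ splits $j$ classes, its weight gives $(1+\eta)^j\le\rho|\mathcal H|$. Thus

$$j\le 2\eta^{-1}\log(\rho|\mathcal H|)\le C\rho^{d-1}\log^2n. \tag{12}$$

Property (a) follows from the initial hyperplanes. Only the points that opened classes and the class sizes need to be stored, since they determine everything else.

*Unknown length.* Give the first $\rho^d$ terms singleton classes. Then apply the construction, with new labels, to successive runs of $q\rho^d$ terms for $q=1,2,4,\dots$. There are $O(\log n)$ runs, and the values of $q$ used sum to at most $2|T|/\rho^d$. Multiplying (12) by $q$ and summing proves (b). ∎

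### C. Proof of Theorem 2

We begin with facts common to both tests. We may assume that $n$ is large, since the bounds are otherwise trivial. At most $r_n/n^2$ samples are skipped. For a cell $\Delta$ of a given stage, put

$$g=f_{\theta^*}-f_{\vartheta_\Delta},\qquad g_k=g(x_k).$$

Then $|g|\le2K$, and $R_k\le2g_k^2+Cn^{-4}$ by (7).

Let $\mathscr F_k$ be generated by $\omega$, all the coins, and $e_1,\dots,e_k$. Define

$$\mu_b(t)=\int_0^te^{bv-v^2/2}\,dv .$$

Direct calculation and (7) give

$$E[\alpha_k\mid\mathscr F_k]=\mu_{a_k}(g_k)+O(n^{-2}),\qquad E[\beta_k\mid\mathscr F_k]=\mu_{b_k}(g_k)+O(n^{-2}).$$

Since $|a_k|,|b_k|\le M+K$, for $0<|t|\le2K$ we have

$$c\le\mu_{b_k}(t)/t\le C. \tag{13}$$

With a linear zone we also have

$$ct^2\le\mu_{b_k}(t)-\mu_{a_k}(t)\le Ct^2. \tag{14}$$

The *nominal value* of a running sum is obtained by replacing $\alpha_k,\beta_k$ by $\mu_{a_k}(g_k),\mu_{b_k}(g_k)$. Let $\mathcal A$ be the event that every running sum, after any number $i$ of samples, is within $\frac12C_1\sqrt{i\log n}$ of its nominal value.

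A running sum is identified by the time of its first sample and by its sign or copy number. Whether sample $k$ enters it is $\mathscr F_k$-measurable. The Azuma–Hoeffding inequality, stopped at the $i$th sample, and a union bound therefore give $P(\mathcal A)\ge1-n^{-3}$ for large $C_1$.

On $\mathcal A$, a report $+$ implies that some $g_k$ is positive. For Test B this follows from (13). For Test A, (13) and (14) show that each nominal summand of the $+$ sum is nonpositive when $g_k\le0$, provided $C_0$ is large. Hence $\theta^*\notin V_\Delta^+$. The sign $-$ is symmetric. Thus, on $\mathcal A$, the point $\theta^*$ is never deleted and $V$ is never empty.

Now consider Test A on $\mathcal A$, in a cell that receives $i$ samples during a stage. Before the last of them, neither sum has crossed its threshold. Adding the two nominal values and using (14) gives

$$\sum g_k^2\le C\sqrt{i\log n}.$$

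There are $O(\log n)$ pairs of a stage and a cell, and their values of $i$ sum to at most $n$. The Cauchy–Schwarz inequality yields (9). ∎

### D. Proof of Theorem 1

Fix a stage and a cell. Let $\Gamma_0=C_2\log n\ge4K^2$. Call a stream $T$ of samples *rich* if $g$ has constant sign on it and

$$\max_T|g_k|\le2\min_T|g_k|,\qquad \sum_Tg_k^2\ge\Gamma_0 .$$

By (13), the nominal sum of a rich stream has modulus at least $c\sqrt{|T|\Gamma_0}$. For large $C_2$, it follows that on $\mathcal A$ a procedure $\mathsf B_0$ reports by the time it has received a rich stream.

By (6), there is a set $\mathcal G\subset\mathcal H$ with $|\mathcal G|\le C\log n$ that determines, on $X$, all the sets $\{\pm g>2^i/n\}$ for $0\le i\le\log_2(2Kn)$. Let $\mathrm{sp}(T)$ be the number of members of $\mathcal G$ that split the inputs of $T$. For a stream in a cube $Q$ of side $\delta_Q$, define

$$\mathcal E_j(T)=\sum_{T}g_k^2-\kappa_j\delta_Q^2\,\mathrm{sp}(T)\,|T|,\qquad \kappa_j=4K^2\Big(\frac{\zeta}{\rho^2}\Big)^j,\qquad \Gamma_j=(9N\Lambda^3)^j\,\Gamma_0 .$$

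**Lemma 6:** Let $T$ be a fixed stream of at most $n$ samples with $\mathcal E_j(T)\ge\Gamma_j$. Run $\mathsf B_j$ on $T$, ignoring reports. With probability at least $1/(2\Lambda)$ over its coins, some procedure $\mathsf B_0$ receives a rich stream.

*Proof:* Let $j=0$. If $\mathrm{sp}(T)=0$, then either $|g|\le1/n$ on $T$, which is impossible, or $g$ has constant sign and lies in one dyadic range. If $\mathrm{sp}(T)\ge1$, then $\max_T|g_k|>2K\cdot\delta_Q$. By enlarging $K$ once and for all, we may take it to bound the Lipschitz constant of a difference of two networks as well. The oscillation of $g$ on $Q$ is then at most $K\delta_Q$, which is less than half of this maximum. In both cases $T$ is rich.

Let $j\ge1$, and let $T_1,\dots,T_N$ be the classes of Lemma 2. A hyperplane that does not split $T$ splits no class. Hence Lemma 2(b) gives

$$\sum_i\mathrm{sp}(T_i)|T_i|\le\zeta\,\mathrm{sp}(T)|T| .$$

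Give a sample $k\in T_i$ the weight $g_k^2-\kappa_{j-1}(\delta_Q/\rho)^2\mathrm{sp}(T_i)$. The total weight is at least $\mathcal E_j(T)\ge\Gamma_j$. For any substream $T'\subset T_i$, the quantity $\mathcal E_{j-1}(T')$, computed in its subcube, is at least the weight of $T'$.

Cut each class into consecutive pieces, closing a piece when its weight first reaches $2\Lambda\Gamma_{j-1}$. A sample weighs at most $4K^2\le\Gamma_{j-1}$, so every piece, closed or not, weighs at most $3\Lambda\Gamma_{j-1}$. At most $N$ pieces are not closed. The number of closed pieces is therefore at least

$$\frac{\Gamma_j}{3\Lambda\Gamma_{j-1}}-N\ge2N\Lambda^2 .$$

A closed piece is the intersection of a class $T_i$ with an interval of positions in $T$. This interval is a disjoint union of at most $2\Lambda$ dyadic blocks. One of them, $I$, satisfies $\mathcal E_{j-1}(T_i\cap I)\ge\Gamma_{j-1}$. Call such a pair $(I,i)$ good. Distinct pieces give distinct good pairs, so some block length has at least $2N\Lambda$ good pairs.

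That length is drawn with probability $1/\Lambda$. Given this, the blocks use independent coins. By induction, a block with $v$ good labels succeeds with probability at least $v/(2N\Lambda)$. Thus all blocks fail with probability at most $e^{-1}$. Since $1-e^{-1}>1/2$, the lemma follows. ∎

It remains to account for feedback. Let different stages use independent coins, and condition on $\omega$, the whole noise sequence, and the coins of earlier stages. Consider the continuation in which the predictor of the present stage is kept until time $n$. By Assumption 3, its inputs are now fixed. They agree with the actual inputs until the stage ends, and they are independent of the coins of this stage.

For each cell and each cube $Q$ of Test B, take the shortest initial segment $T^\circ$ of the corresponding stream in this continuation such that

$$\sum_{T^\circ}g_k^2-\kappa_J\delta_Q^2|\mathcal G||T^\circ|\ge\Gamma_J,$$

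if one exists. By Lemma 6, except with probability $(1-\frac1{2\Lambda})^{8\Lambda\log n}\le n^{-4}$, one of the copies routes a rich substream of $T^\circ$ to some $\mathsf B_0$. On $\mathcal A$, the stage then ends no later than the last sample of $T^\circ$.

There are $O(\log^2n)$ triples of a stage, a cell and a cube. Hence, with probability at least $1-n^{-2}$, the actual stream $T$ of every triple satisfies

$$\sum_Tg_k^2\le\Gamma_J+4K^2+C\kappa_J\delta_Q^2|T|\log n .$$

The cube assigned to $x_k$ has side at most $4(1+\|x_k\|_\infty)$. Summing over the triples gives

$$\sum_{k<n}R_k\le C\big(\Gamma_J\log^2n+\kappa_Jr_n\log n+r_n/n^2\big). \tag{15}$$

By the choice of $\rho$ and $J$, we have $(C\log^4n)^J\le(\log n)^{5J}\le n^{5\varepsilon/8}$ for large $n$. Therefore

$$\Gamma_J\le Cn^{\frac d{d+3}+\frac{5\varepsilon}8}\log n,\qquad \kappa_J\le C\rho^3n^{-\frac3{d+3}+\frac{5\varepsilon}8}.$$

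Substituting into (15) proves (8). ∎

### E. A memory–sample inequality

The next lemma does not involve networks. Truncating the posterior along a computation is an idea from [12]. Here the truncation level varies along a dyadic decomposition of time, as in the Rademacher–Menshov inequality, so that only logarithmic factors are lost.

**Lemma 7:** Let $\theta$ have law $\pi$. Given $\theta$, let $o_1,\dots,o_n$ be independent with law $(1+h_\theta)\,dP_0$, where $h$ is jointly measurable. Suppose that $|h_\theta|\le\delta$ and

$$E_0\Big(\int a(\theta)h_\theta(o)\,d\pi\Big)^2\le\lambda\int a^2\,d\pi\qquad\text{for all }a\in L^2(\pi). \tag{16}$$

Let $z_k=\Psi_k(z_{k-1},o_k)\in\{0,1\}^B$, with $z_0$ fixed, and assume $16B\Lambda\delta\le1$. Then, for every $k\le n$ and every measurable set $G$,

$$P\{(\theta,z_k)\in G\}\le2\max_z\pi\{\theta:(\theta,z)\in G\}+8n\lambda B\Lambda^2+ne^{-1/(16\Lambda\delta)} . \tag{17}$$

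*Proof:* All expectations $E_0$ refer to independent samples with law $P_0$. Put $\eta=1/\Lambda$, and let $c_k$ be $1$ plus $\eta$ times the number of ones in the binary expansion of $k$. For $k\ge1$, let $k'$ be obtained by deleting the lowest such one. Then

$$c_k=c_{k'}+\eta\le2,\qquad \sum_{k=1}^n(k-k')\le n\Lambda . \tag{18}$$

Define functions of $(\theta,z_k)$ by

$$w_0=1,\qquad \tilde w_k=E_0[w_{k-1}(1+h_\theta(o_k))\mid z_k],\qquad w_k=\min\{\tilde w_k,c_k\}.$$

The likelihood ratio $\mathcal L_k$ of $z_k$ obeys the same recursion without truncation. Hence $0\le w_k\le\min\{2,\mathcal L_k\}$. Since $E_0\tilde w_j=E_0w_{j-1}$,

$$E_0\int(\mathcal L_k-w_k)\,d\pi=\sum_{j=1}^kD_j,\qquad D_j=E_0\int(\tilde w_j-c_j)_+\,d\pi .$$

Also $\mathcal L_k\le2+(\mathcal L_k-w_k)$. It thus suffices to bound $\sum_{j\le n}D_j$ by the last two terms of (17).

If $Y$ is a function of $o_1,\dots,o_{j-1}$, independence gives $E_0[E_0[Y\mid z_{j-1}]\mid z_j]=E_0[Y\mid z_j]$. Together with $w_j\le\tilde w_j$, this yields by induction on $k$ that, for $i<k$,

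$$\tilde w_k\le E_0\Big[w_i+\sum_{j=i+1}^kw_{j-1}h_\theta(o_j)\ \Big|\ z_k\Big]. \tag{19}$$

Fix $k$ and take $i=k'$, so that $w_i\le c_k-\eta$. For each state $z$, define

$$A_z=\{\theta:\tilde w_k(\theta,z)>c_k\},\qquad \pi_z=\pi(A_z),\qquad Y_z=\sum_{j=k'+1}^k\int_{A_z}w_{j-1}h_\theta(o_j)\,d\pi .$$

Integrating (19) over $A_{z_k}$ gives

$$D_k\le E_0[Y_{z_k}-\eta\pi_{z_k}]\le E_0\max_z(Y_z-\eta\pi_z)_+ .$$

For fixed $z$, the set $A_z$ is deterministic. Thus $Y_z$ is a sum of martingale differences bounded by $2\delta\pi_z$. By (16), their conditional variances sum to at most $4\lambda(k-k')\pi_z$. Apply Lemma 5 with $t=\eta\pi_z+u$, and use $t^2\ge4\eta\pi_zu$ and $\pi_z\le1$. For $u>0$ this gives

$$P_0(Y_z-\eta\pi_z\ge u)\le\exp\Big\{-\frac{\eta u}{4\lambda(k-k')}\Big\}+\exp\Big\{-\frac{\eta+u}{8\delta}\Big\}.$$

Take a union bound over the $2^B$ states, truncate its first term at $1$, and integrate over $u$. Since $2^B\le e^{\eta/(16\delta)}$ and $8\delta\le1$,

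$$D_k\le8\lambda B\Lambda(k-k')+e^{-1/(16\Lambda\delta)} .$$

Summing with (18) completes the proof. ∎

### F. Proof of Theorem 3

By setting the output bias to $l$ and translating, we may assume $l=0$. Norms and inner products of functions refer to the uniform law on the unit ball. Let $d_*=d$ for a binary sensor and $d_*=\min\{d,3\}$ otherwise, so that $\gamma_d=d_*/(d_*+3)$.

*The networks.* Let $q=\lceil d/2\rceil$ and $s=q(q-1)/2+1$. We use the classical pigeonhole argument for the Prouhet–Tarry–Escott problem. The set $\{1,\dots,M_0\}$ has order $M_0^s$ subsets of size $s$, while their power sums of orders $1,\dots,q-1$ take $O(M_0^{s-1})$ joint values. For large $M_0$, two subsets have the same sums. Subtracting their indicators gives $\epsilon_j\in\{0,\pm1\}$, not all zero and with at most $2s$ nonzero, such that

$$\sum_j\epsilon_jj^i=0,\qquad 0\le i<q. \tag{20}$$

For $0<p\le1/(8M_0+4)$, put

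$$\psi(t)=\sum_j\epsilon_j\,(p-|t-2jp|)_+,\qquad f_{w,b}(x)=\psi(w^Tx-b).$$

Let $\pi$ make $w$ uniform on the unit sphere and $b$ independent and uniform on $[-1/4,1/4]$.

Each tent in $\psi$ is a combination of three hinges with coefficients $1,-2,1$, and $t_+=\sigma(t-1)+1$ for $t\le2$. Hence, on the unit ball, $f_{w,b}$ is realized by at most $6s\le d^2+6$ units with parameters in $[-2,2]$. Further layers pass the value on unchanged, since $|f_{w,b}|\le p\le1$. We identify $(w,b)$ with the resulting $\theta\in D$.

The density of $w^Tx$ is bounded above, and is bounded below on $[-1/2,1/2]$. Therefore

$$\|f_\theta\|^2\ge c_0p^3 . \tag{21}$$

*Near-orthogonality.* Let $\chi(t)$ be either $t$ or $2\Phi(t)-1$. We claim that

$$\int\langle v,\chi(f_\theta)\rangle^2\,d\pi\le Cp^{d+3}\|v\|^2\qquad\text{for all }v. \tag{22}$$

The calculation is the standard one for ridgelets [20]. Since $\chi$ is odd and the tents do not overlap, $F=\chi\circ\psi$ is a signed sum of translates of one function with $L^1$ norm at most $p^2$. By (20), its Fourier transform satisfies

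$$|\hat F(\tau)|\le Cp^2\min\{1,|p\tau|^q\},\qquad\text{so}\qquad |\hat F(\tau)|^2\le Cp^{d+3}|\tau|^{d-1}.$$

Extend $v$ by zero outside the ball. Plancherel's theorem in $b$ bounds the left side of (22) by

$$C\iint|\hat v(\tau w)|^2|\hat F(\tau)|^2\,d\tau\,dw\le Cp^{d+3}\iint|\hat v(\tau w)|^2|\tau|^{d-1}\,d\tau\,dw .$$

In polar coordinates, the last integral is a constant multiple of $\|v\|^2$. This proves (22).

*The likelihood ratios.* Let $P_0$ be the law of $(\phi_k,s_{k+1})$ when $f\equiv0$. For a binary sensor, $h_\theta=\pm(2\Phi(f_\theta)-1)$, with the sign given by the observation. An operator and its adjoint have the same norm, so (22) gives (16) with $\lambda=Cp^{d+3}$.

For a linear zone, the likelihood ratio at mean $t$ is $2\Phi(-t)$, $e^{ty-t^2/2}$ or $\Phi(t-u)/\Phi(-u)$, according as the output $y$ is below, inside or above $[0,u]$. Uniformly for $|t|\le1$, it equals $1+tA+O(t^2)$, where $A$ is a bounded function of the observation.

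The linear term is handled by (22). The remainder is at most $Cp^2I_{\{|w^Tx-b|\le Cp\}}$. This indicator has mean $O(p)$ in $x$ for each $\theta$, and in $\theta$ for each $x$. By Schur's test, the remainder has operator norm $O(p^3)$. In both cases, Lemma 7 applies with

$$\delta=Cp,\qquad \lambda=Cp^{d_*+3},\qquad\text{provided } Bp\log n\le c. \tag{23}$$

*The regret.* Condition on the coins, so that the algorithm is deterministic. Clip its predictions to $[-p,p]$, which cannot increase the regret. Write $v_{k,z}=\Pi_k(z,\cdot)$ and

$$G_k=\{(\theta,z):\|v_{k,z}-f_\theta\|\le\|f_\theta\|/2\}.$$

On $G_k$, we have $v_{k,z}\ne0$ and $\langle v_{k,z},f_\theta\rangle\ge\|v_{k,z}\|\|f_\theta\|/3$. By (21), (22) and Markov's inequality, each section $\{\theta:(\theta,z)\in G_k\}$ has $\pi$-measure at most $Cp^d$.

Lemma 7 now bounds $P\{(\theta,z_k)\in G_k\}$ uniformly in $k$. Except with twice that probability, $(\theta,z_k)\notin G_k$ for at least half of the times $k<n$. In that case, the conditional means $\bar R_k=\|v_{k,z_k}-f_\theta\|^2$ sum to at least $c_0np^3/8$.

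Since $0\le R_k\le1$, the process $\exp\sum_k(\bar R_k/2-R_k)$ is a supermartingale. Combining these facts, under the condition in (23),

$$P\Big\{\sum_{k<n}R_k<\frac{c_0np^3}{32}\Big\}\le C\Big(p+nBp^{d_*+3}\log^2n+ne^{-c/(p\log n)}\Big)+e^{-cnp^3}, \tag{24}$$

where $\theta$ has law $\pi$.

Take $p=c_1(nB\log^2n)^{-1/(d_*+3)}$, with $c_1$ so small that the term containing $B$ is at most $1/4$. Uniformly in $B\le n^{1/(d+3)}$, both $Bp$ and $1/(np^3)$ are bounded by a negative power of $n$ for large $n$. Thus the condition in (23) holds, and the other terms of (24) tend to zero. Some $\theta$ therefore satisfies (10) with probability at least $1/2$. ∎

### G. Proof of Theorem 4

Use the preceding construction in dimension $d-1$, with $d_*$ defined accordingly, and set the last input coordinate to $(2M_0+1)p$. The scale $p$ enters each hinge only through a shift $ip$ with $i\le2M_0+1$. This shift is now produced by the fixed weight $i/(2M_0+1)$. Hence one parameter $\theta=\theta(w,b)$ realizes $f_{w,b}$ at every scale.

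Let $n_0$ be large and $n_j=\lceil\exp(n_{j-1}^2)\rceil$. Let $\varepsilon_j$ take each value $1/4,1/5,\dots$ infinitely often. Use zero inputs before time $n_0$, and use the scale

$$p_j=n_j^{-(1+\varepsilon_j)/(d_*+3)}\qquad\text{for } n_{j-1}\le k<n_j .$$

Fix one value $\varepsilon$, and consider the indices with $\varepsilon_j=\varepsilon$. For each fixed state at time $n_{j-1}$, apply (24) to the $j$th period. Since $B_{n_j}=n_j^{o(1)}$, the condition in (23) holds for large $j$, and the right side of (24) is $O(n_j^{-c})$.

The actual state at time $n_{j-1}$ depends on $\theta$, but for large $j$ it has at most $2^{n_{j-1}}=n_j^{o(1)}$ possible values. A union bound over them shows that, with probability tending to one,

$$\sum_{k<n_j}R_k\ge cn_jp_j^3\ge cn_j^{\gamma_{d-1}-\varepsilon}.$$

This event therefore occurs infinitely often almost surely. Letting $\varepsilon\to0$ and applying Fubini's theorem proves (11) for $\pi$-almost every $\theta$. ∎

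## V. AN EXAMPLE

Consider the tracking of a known bounded reference $y^*_k$ by the plant

$$y_{k+1}=f_\theta(\phi_k)+v_k+e_{k+1},\qquad s_{k+1}=S(y_{k+1}),$$

where $v_k$ is the control and $S$ is a fixed sensor as in Assumption 2. Let $\phi_k$ consist of past readings, past controls and a measured stable Gaussian autoregression independent of the noise. These inputs are correlated and unbounded.

Take $v_k=y^*_{k+1}-\hat y_{k+1}$, where $\hat y_{k+1}$ is the prediction of $f_\theta(\phi_k)$ by the restarted Algorithm 1. Since $|\hat y_{k+1}|\le K$, the controls are bounded. Hence $s_{k+1}-v_k$ is an observation of the form (1) with bounded thresholds, and $r_n=O(n)$ a.s. Corollary 1, with the appropriate test, gives

$$\sum_{k<n}(y_{k+1}-y^*_{k+1}-e_{k+1})^2=\sum_{k<n}R_k=O(n^{\gamma_d+\varepsilon})\quad a.s.$$

For small $\varepsilon$, the average squared tracking error thus converges to the noise variance, which is the least possible value. For $d=9$, the exponent is $3/4$ with a binary sensor and $1/2$ with a linear zone. We do not claim that these rates are optimal for tracking, because the control moves the thresholds, which are fixed in Theorem 3.

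## VI. CONCLUSIONS

For fixed multi-layer networks of saturation units with bounded weights and Gaussian noise, recursive prediction from saturated observations converges globally under feedback inputs of bounded average energy, without excitation. In the setting of Section III-C, the best worst-case regret exponent with subpolynomial memory is $d/(d+3)$ for a binary sensor and $\min\{d/(d+3),1/2\}$ for a sensor with a linear zone.

Three questions remain. The first is whether these exponents can be attained with polylogarithmic computation per sample. The second is how they change when the noise law is unknown. The third is the exact almost sure exponent for a fixed network. It lies between $\gamma_{d-1}$ and $\gamma_d$, and the two agree only for a sensor with a linear zone and $d\ge4$.
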